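# Time–Accuracy Trade-off in Low-Rank Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a tensor of low mode-$k$ ranks can be estimated within a given running time. For a $K$-way tensor with $N$ entries, side $n$ and rank $r$, convex tensor decomposition has squared error and sample size of order $rn^{K-1}$, and later spectral methods reach $rn^{K/2}$. For every $r^2\le D\le nr$, we give an estimator that runs in time $N^{O(D)}$ and reduces these quantities, up to logarithms, to
$$r^K+\frac{r^Kn^{K/2}}{D^{(K-1)/2}}+\frac{(rn)^{K/2}}{D^{K/2-1}}.$$
The result covers noisy tensor decomposition and random Gaussian design, and assumes nothing about the tensor except its ranks. A matching bound for low-degree polynomial tests gives evidence that the exponents of $n$, $r$ and $D$ are all optimal.

## 1 Introduction

Multi-way data are often summarized by a Tucker decomposition. An $n\times\cdots\times n$ tensor with $K\ge3$ modes, each of rank $r$, has about $r^K+nr$ parameters. Estimators are usually compared in two settings: (i) all entries are observed with Gaussian noise of variance $\sigma^2$, and (ii) $M$ noisy inner products with Gaussian tensors are observed. We speak of a *rate* $\Omega$ when the squared error is of order $\sigma^2\Omega$ in the first setting, or $\sigma^2\Omega/M$ for $M\gtrsim\Omega$ in the second.

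Tomioka, Suzuki, Hayashi and Kashima [22] proved that overlapped Schatten 1-norm regularization has rate $rn^{K-1}$ in both settings. Mu et al. [19] showed that this norm needs that many measurements, and that a more balanced unfolding needs only $r^{\lfloor K/2\rfloor}n^{\lceil K/2\rceil}$. Spectral and non-convex methods reach $r^K+rn^{K/2}$ under conditions on the singular values [26, 9, 17]; see also [23]. The order $n^{K/2}$ is also known without such conditions in setting (i) [14], and through sum-of-squares for orthogonal three-way tensors [7]. There is evidence that polynomial time cannot improve this order [26, 17]. The minimax rate $r^K+nr$ is attained by a search whose cost is exponential in $nr$.

Between these extremes, the rank-one case is well understood. In time $n^{O(D)}$ one can find a spike of squared norm about $n^{K/2}/D^{K/2-1}$ [20, 1, 25, 10], and the logarithmic factors have been sharpened recently [12, 15]. A tensor of mode ranks $r$, however, may need on the order of $r^{K-1}$ rank-one terms. Asking each term to exceed the rank-one threshold leads to $r^{K-1}n^{K/2}/D^{K/2-1}$.

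In this paper we obtain the trade-off for all ranks. Up to logarithms, our rate in time $N^{O(D)}$ is $r^K$ plus the following term.

| Level | Term |
|---|---|
| $1\le D\le r^2$ | $rn^{K/2}$ |
| $r^2\le D\le\min(r^K,nr)$ | $r^Kn^{K/2}/D^{(K-1)/2}$ |
| $r^K\le D\le nr$ | $(rn)^{K/2}/D^{K/2-1}$ |

The first row is the spectral rate. The contribution is the other two rows, which to our knowledge are new for growing rank. They improve on the rank-one benchmark by the factor $\min(\sqrt D/r,\,r^{K/2-1})$, and the middle regime has no counterpart at rank one. For example, let $K=4$, $r=n^{1/5}$ and $D=n^{4/5}$. The rate of [22] is $n^{16/5}$, the spectral rate is $n^{11/5}$, the benchmark is $n^{9/5}$, and ours is $n^{8/5}$.

The estimator is not a convex program. It runs a power iteration on tensor powers of an unfolding, with a projection that preserves every low-rank signal and removes most of the noise. Tensor powers, added imaginary noise and one-particle marginals were used for rank one by Hastings [10]; see also the voting matrix of [25]. Our gain over the spectral rate takes superpolynomial time, and Section 4 gives evidence that any polynomial gain must.

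## 2 Notation

This section fixes the notation and proves the filtering inequality (6) on which the analysis rests.

The order $K\ge2$ is fixed, and $c,C$ denote positive constants that depend only on $K$. Tensors lie in $\mathbb R^{n_1\times\cdots\times n_K}$, and $N=\prod_kn_k\ge2$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. A tensor has *rank at most* $\boldsymbol r=(r_1,\dots,r_K)$, where $1\le r_k\le n_k$, if its mode-$k$ unfolding has rank at most $r_k$ for every $k$. Running times count real arithmetic, with eigendecomposition and random sampling as polynomial-time primitives.

Let $p_0=\prod_kr_k$ and $p_k=n_kr_k$ be the sizes of the core and the factors. Put $p=\sum_{k=0}^Kp_k$ and $r_{\max}=\max_kr_k$. For an integer $D\ge1$ define
$$\gamma_k=1+\frac{p_k}{D},\qquad R_D=D\sqrt{\gamma_0\gamma_1\cdots\gamma_K},\qquad
\Omega_D=p+\begin{cases}r_{\max}\sqrt N,&D<r_{\max}^2,\\ \min(r_{\max}\sqrt N,\,R_D),&D\ge r_{\max}^2.\end{cases}\tag{1}$$

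The truncated higher-order SVD $\mathsf H$ returns a rank-$\boldsymbol r$ approximation within a factor $\sqrt K$ of the best one [5]. Hence, if $\mathcal W$ has rank at most $\boldsymbol r$,
$$\|\mathsf H(\mathcal X)-\mathcal W\|\le(1+\sqrt K)\|\mathcal X-\mathcal W\|.\tag{2}$$

A *standard complex Gaussian* matrix has independent circular Gaussian entries with $\mathbb E|G_{ij}|^2=1$. By Schur–Weyl duality, $(\mathbb C^n)^{\otimes j}$ splits into orthogonal components indexed by the partitions $\nu$ of $j$ with at most $n$ rows. Their projections $P_\nu$ commute with permutations of the $j$ positions and with every $A^{\otimes j}$. We use the following classical facts [8, 11], where $s_\nu$ is the Schur polynomial of the eigenvalues.

* For a Haar unitary $Q$, we have $\mathbb E(QTQ^*)^{\otimes j}=\sum_\nu \frac{s_\nu(T)}{s_\nu(I_n)}P_\nu$.
* The integer $s_\nu(I_r)$ is positive if $\nu$ has at most $r$ rows, and zero otherwise. For $\|zT\|_{\rm op}<1$, the Cauchy identity reads $\sum_\nu z^{|\nu|}s_\nu(T)s_\nu(I_r)=\det(I-zT)^{-r}$, summed over partitions of all sizes.
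* The operator $\sum_{\pi\in S_j}q^{\,\mathrm{cycles}(\pi)}\pi$ acts on component $\nu$ as the scalar $\prod_{(u,v)\in\nu}(q+v-u)$, where $(u,v)$ is the cell in row $u$ and column $v$.

Call $\xi\in(\mathbb C^n)^{\otimes j}$ *$\ell$-alternating* if the positions can be split into at most $\ell$ blocks such that $\xi$ is antisymmetric within each block. By Pieri's rule, $\xi$ then lies in components with at most $\ell$ columns. For a standard complex Gaussian $G$ with $q$ rows, Wick's formula identifies $\mathbb E(G^*G)^{\otimes j}$ with the operator in the third fact. Therefore
$$\mathbb E\|G^{\otimes j}\xi\|^2\le(q+\ell)^j\|\xi\|^2.\tag{3}$$
The eigenvalues of an exterior power are products of eigenvalues with distinct indices, so we also have
$$\langle\xi,\Theta^{\otimes j}\xi\rangle\le(\det\Theta)^\ell\|\xi\|^2\qquad\text{for }\Theta\succeq I.\tag{4}$$
Inequalities of this kind remain valid when $\xi$ has further tensor factors on which the operators act trivially.

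Let $\Pi_k^{(j)}$ be the sum of the $P_\nu$ on $(\mathbb C^{n_k})^{\otimes j}$ over all $\nu$ with at most $r_k$ rows. Its range is the common kernel of the antisymmetrizers over $r_k+1$ positions. It can therefore be computed in time $N^{O(j)}$, and it fixes $U^{\otimes j}$ for every subspace $U$ of dimension at most $r_k$.

We describe everything for mode 1; the other modes are treated identically. Put $m=N/n_1$, $q=r_2\cdots r_K$ and $\Gamma=\gamma_2\cdots\gamma_K$. The *rank filter* is the projection $\Pi^{(j)}=\bigotimes_{k\ge2}\Pi^{(j)}_k$ on $(\mathbb C^m)^{\otimes j}$. It preserves $\ell$-alternating vectors. For every set $S$ of positions, the kernel description gives
$$\Pi^{(j)}\preceq I_{S^c}\otimes\Pi^{(|S|)}_S.\tag{5}$$

**Lemma 1.** *Let $D\ge r_{\max}^2$ and $t\ge1$, and let $U_k\subset\mathbb R^{n_k}$ have dimension $r_k$. There are real symmetric $T_k\succeq I$ such that $T=T_2\otimes\cdots\otimes T_K$ acts as $t$ on $U_2\otimes\cdots\otimes U_K$ and has the following property. For a standard complex Gaussian $m\times n_1$ matrix $G$, every $j$, and every $\ell$-alternating $\xi$,*
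$$\mathbb E\|\Pi^{(j)}(T^{1/2}G)^{\otimes j}\xi\|^2\le e^{2(K-1)D}a^j\|\xi\|^2,\qquad a=2^{K-1}\max(t,\Gamma)(q+\ell).\tag{6}$$

*Proof.* Write $t=\Gamma^x$ with $x\ge0$, and put $t_k=\gamma_k^x$. Let $T_k$ equal $t_k$ on $U_k$ and $1$ on $U_k^\perp$. With $z_k^{-1}=2\max(t_k,\gamma_k)$ we have $\prod_{k\ge2}z_k^{-1}=2^{K-1}\max(t,\Gamma)$.

Let $\nu$ be a partition of $j$ with at most $r_k$ rows. The Cauchy identity and the bound $(1-y)^{-1}\le e^{2y}$ on $[0,1/2]$ give
$$z_k^j\frac{s_\nu(T_k)}{s_\nu(I_{r_k})}\le z_k^js_\nu(T_k)s_\nu(I_{r_k})\le\det(I-z_kT_k)^{-r_k}\le e^{2z_k(p_k+r_k^2t_k)}\le e^{2D}.$$
Let $E_k$ be a projection of rank $r_k$, and let the $Q_k$ be independent Haar unitaries. Comparing the coefficients of each $P_\nu$ yields
$$\mathbb E(Q_kT_kQ_k^*)^{\otimes j}\,\Pi_k^{(j)}\preceq e^{2D}z_k^{-j}\,\mathbb E(Q_kE_kQ_k^*)^{\otimes j}.$$
Take the tensor product over $k\ge2$, evaluate the quadratic forms at $G^{\otimes j}\xi$, and average over $G$. The $Q_k$ disappear by the unitary invariance of $G$. The left side of (6) is thus at most
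$$e^{2(K-1)D}\Big(\prod_{k\ge2}z_k^{-j}\Big)\,\mathbb E\big\|\big((E_2\otimes\cdots\otimes E_K)G\big)^{\otimes j}\xi\big\|^2.$$
The projection here has rank $q$, so (3) completes the proof. ∎

Dominating a projection by an average of tensor powers is the idea behind the post-selection technique of quantum information theory [4].

## 3 Theory

We first analyze a procedure that finds part of the mode-1 subspace from independent noisy copies of the tensor. Section 3.2 applies it repeatedly to noisy tensor decomposition, and Section 3.3 reduces random Gaussian design to that setting.

### 3.1 Main result

Let $W\in\mathbb R^{n_1\times m}$ be the mode-1 unfolding of a tensor of rank at most $\boldsymbol r$, and let $L=\lceil\log N\rceil$. We are given $Y_i=W+G_i$ and $Y_i'=W+G_i'$ for $i=1,\dots,L$, with independent standard complex Gaussian noise. For each $s\in\{1,2,4,\dots\}$ with $s\le r_1$, do the following.

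1. Put $\ell=\lceil D/s\rceil$ and $d=s\ell$. Let $\Psi_0$ be the orthogonal projection of $(\mathbb C^{n_1})^{\otimes d}$ onto $(\wedge^s\mathbb C^{n_1})^{\otimes\ell}$.
2. Compute $\Psi_i=(Y_i')^{\otimes d}\,\Pi^{(d)}\,(Y_i^\top)^{\otimes d}\,\Psi_{i-1}$ for $i=1,\dots,L$. The transpose is taken without conjugation.
3. Let $\omega_i$ be the partial trace of $\Psi_i\Psi_i^*/\|\Psi_i\|^2$ down to one position, averaged over the $d$ positions. Put $Z=(s/L)\sum_{i=1}^L\operatorname{Re}\omega_i$, or $Z=0$ if $\Psi_L=0$.
4. Keep the eigenvectors of $Z$ with eigenvalue above $\varepsilon/8$, where $\varepsilon=(eC_0)^{-2}$ and $C_0=2^{K+5}e^{2K}$.

The output is the projection $\hat E$ onto the span of all the vectors kept.

**Theorem 1.** *Let $D\ge r_{\max}^2$ and $\kappa=1+\log_2r_1$. The procedure takes time $N^{O(D)}$, and $\operatorname{rank}\hat E\le16r_1/\varepsilon$. If $\|W\|^2\ge(2\kappa/\varepsilon)(p+R_D)$, then*
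$$\mathbb E\|\hat EW\|^2\ge\frac{\varepsilon}{4\kappa}\|W\|^2.$$

The proof needs only one value of $s$. Let $\beta_1\ge\beta_2\ge\cdots$ be the squared singular values of $W$, with left and right singular vectors $u_i,v_i$. Choose the dyadic $s\le r_1$ that maximizes $s\beta_s$, and put $\beta=\beta_s$. Grouping the indices dyadically gives $\|W\|^2\le\kappa s\beta$ and $\beta_i\le2s\beta/i$. Consequently the numbers $\rho_i=\max(1,\beta_i/\beta)$ satisfy
$$\Big(\prod_i\rho_i\Big)^\ell\le\Big(\frac{(2s)^s}{s!}\Big)^\ell\le(2e)^d.\tag{7}$$

Put $g=(n_1+\ell)/\varepsilon$. Since $s\le r_1$ and $D\le d\le2D$, we have $sg\le2D\gamma_1/\varepsilon$ and $s(q+\ell)\le2D\gamma_0$. The hypothesis gives $s\beta\ge(2/\varepsilon)(p+R_D)$, and $R_D\ge D$. Hence
$$\beta\ge g,\qquad\beta\ge q+\ell,\qquad\beta^2\ge g\Gamma(q+\ell).\tag{8}$$

Let $P$ project onto the $u_i$ with $\beta_i\ge\varepsilon\beta$, so that $\operatorname{rank}P\le2s/\varepsilon$. Put $A=P+\varepsilon^{-1/2}(I-P)$. The next lemma bounds the growth in one iteration even when the unwanted directions are magnified by $A$. What matters is that $C_0$ does not depend on $\varepsilon$.

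**Lemma 2.** *Let $Y=W+G$ and $Y'=W+G'$ be independent copies as above. For every $\ell$-alternating $\psi\in(\mathbb C^{n_1})^{\otimes d}$,*
$$\mathbb E\|(AY')^{\otimes d}\,\Pi^{(d)}(Y^\top)^{\otimes d}\psi\|^2\le(C_0\beta^2)^d\|\psi\|^2.$$

*Proof.* The vector $\varphi=\Pi^{(d)}(Y^\top)^{\otimes d}\psi$ is $\ell$-alternating. Expand $(AW+AG')^{\otimes d}$ according to the set $S$ of positions that carry noise. Cauchy–Schwarz, (3) and $\|A\|_{\rm op}^2\le1/\varepsilon$ give
$$\mathbb E_{G'}\|(AY')^{\otimes d}\varphi\|^2\le2^d\sum_Sg^{|S|}\|((AW)^{\otimes S^c}\otimes I_S)\varphi\|^2=2^d\langle\varphi,(W^\top A^2W+gI)^{\otimes d}\varphi\rangle.$$

Take $T$ from Lemma 1, with $t=1+\beta/g$ and with $U_k$ containing the mode-$k$ fibers of the tensor. Then $T$ acts as $t$ on the row space of $W$. Let $\Theta$ act as $\rho_i$ on $v_i$ for $i\le s$, and as the identity on the orthogonal complement. The eigenvalue of $W^\top A^2W$ at $v_i$ is at most $\beta\rho_i$. Thus $W^\top A^2W+gI\preceq g\,T^{1/2}\Theta T^{1/2}$. By (4) and (7),
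$$\mathbb E_{G'}\|(AY')^{\otimes d}\varphi\|^2\le(4eg)^d\|\varphi'\|^2,\tag{9}$$
where
$$\varphi'=(T^{1/2})^{\otimes d}\varphi=\Pi^{(d)}\big(\sqrt t\,W^\top+T^{1/2}G^\top\big)^{\otimes d}\psi.$$

Expand $\varphi'$ in the same way. Applying (5) and then (6) to the noise positions yields
$$\mathbb E\|\varphi'\|^2\le2^de^{2(K-1)D}\langle\psi,(tWW^\top+aI)^{\otimes d}\psi\rangle.$$
By (8), $gt\le2\beta$ and $ga\le2^K\beta^2$. Therefore $g(tWW^\top+aI)\preceq2^{K+1}\beta^2\Theta'$, where $\Theta'$ is defined like $\Theta$ with $u_i$ in place of $v_i$. Use (4) and (7) once more and substitute into (9). Since $D\le d$, the total factor is at most
$$\big(4e\cdot2e^{2(K-1)}\cdot2^{K+1}\beta^2\cdot2e\big)^d=(C_0\beta^2)^d.\qquad∎$$

*Proof of Theorem 1.* The columns of every $\Psi_i$ are antisymmetric within each of the $\ell$ blocks. On an antisymmetric block, the sum over positions of a rank-one projection has eigenvalues $0$ and $1$. Hence $0\preceq\omega_i\preceq(\ell/d)I=I/s$. It follows that $0\preceq Z\preceq I$ and $\operatorname{tr}Z\le s$. At most $8s/\varepsilon$ vectors are kept for each $s$, which gives the rank bound. The running time follows from $d\le2D$.

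Now fix the value of $s$ chosen above. We first bound the growth from below. The matrix $\Psi_L$ is a holomorphic polynomial in the noise. So is $f=\langle\psi_*,\Psi_L\psi_*\rangle$, where $\psi_*$ is the unit vector along $(u_1\wedge\cdots\wedge u_s)^{\otimes\ell}$. At zero noise the filter acts trivially, and
$$f(0)=(\beta_1\cdots\beta_s)^{\ell L}\ge\beta^{dL}.$$
In particular, all $\Psi_i$ are nonzero almost surely. The law of the noise is invariant under multiplication by a phase, and $\log|f|$ is subharmonic on complex lines. Averaging over the phase gives
$$\mathbb E\log\|\Psi_L\|^2\ge\mathbb E\log|f|^2\ge dL\log\beta^2.\tag{10}$$

Next we bound it from above. Put $X_i=\|A^{\otimes d}\Psi_i\|^2/\|\Psi_{i-1}\|^2$. Apply Lemma 2 to each column, conditionally on the earlier iterations, to get $\mathbb E\prod_iX_i\le(C_0\beta^2)^{dL}$. The operator $(A^2)^{\otimes d}$ is the exponential of $\log(1/\varepsilon)$ times the sum of $I-P$ over the positions. Jensen's inequality therefore gives
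$$\|A^{\otimes d}\Psi_i\|^2\ge\|\Psi_i\|^2\,\varepsilon^{-d\operatorname{tr}(\omega_i(I-P))}.$$

Multiply over $i$, take logarithms, and take expectations. Using (10) and $\|\Psi_0\|^2\le n_1^d\le e^{dL}$, we obtain
$$\frac1L\sum_{i=1}^L\mathbb E\operatorname{tr}(\omega_i(I-P))\le\frac{\log(eC_0)}{\log(1/\varepsilon)}=\frac12.$$
Since $P$ is real, $\mathbb E\operatorname{tr}(ZP)\ge s/2$. Moreover $Z\preceq\hat E+(\varepsilon/8)I$ and $\operatorname{rank}P\le2s/\varepsilon$, so $\mathbb E\operatorname{tr}(\hat EP)\ge s/4$. Finally, $WW^\top\succeq\varepsilon\beta P$ gives
$$\mathbb E\|\hat EW\|^2\ge\varepsilon s\beta/4\ge\varepsilon\|W\|^2/(4\kappa).\qquad∎$$

### 3.2 Noisy Tensor Decomposition

Here we observe $\mathcal Y=\mathcal W^*+\sigma\mathcal G$, where $\mathcal G$ has independent standard normal entries. In this subsection and the next, the estimator is given $\sigma$ and the rank bounds $\boldsymbol r$.

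**Theorem 2.** *Let $D\ge1$, $0<\delta\le1/2$ and $\Lambda=\log(N/\delta)$. There is a randomized estimator with running time $N^{O(D)}\Lambda^{O(1)}$ such that, for every $\mathcal W^*$ of rank at most $\boldsymbol r$, with probability at least $1-\delta$,*
$$\|\hat{\mathcal W}-\mathcal W^*\|^2\le C\sigma^2\Lambda^{2K}\,\Omega_D.$$

*Proof.* The case $\sigma=0$ is trivial. Otherwise we use Gaussian cloning (see [2]). Given an observation with noise variance $v$, draw standard Gaussian tensors $\mathcal Z_1,\dots,\mathcal Z_h$ with average $\bar{\mathcal Z}$. Adding $\sqrt{hv}(\mathcal Z_i-\bar{\mathcal Z})$ to the observation produces $h$ independent observations of variance $hv$. Make three copies in this way, and rescale so that each has variance one. Let $W$ be the mode-1 unfolding of the rescaled signal.

*Spectral step.* Let $Y=W+G$ be the first copy, and let the columns of $V$ be an orthonormal basis of the row space of $W$. Standard Gaussian matrix bounds [24, Chapter 4] give
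$$\tau:=2\|GV\|_{\rm op}^2+\|GG^\top-mI\|_{\rm op}\le C\Lambda(n_1+\sqrt N)$$
with probability at least $1-\delta/(3K)$. Applying $2|xy|\le x^2/2+2y^2$ to the cross term,
$$\tfrac12WW^\top-\tau I\preceq YY^\top-mI\preceq\tfrac32WW^\top+\tau I.$$
Let $\hat P_0$ project onto the top $r_1$ eigenvectors of $YY^\top$. The remaining eigenvalues of $YY^\top-mI$ are at most $\tau$. Hence $\|(I-\hat P_0)W\|_{\rm op}^2\le4\tau$, and
$$e_0:=\|(I-\hat P_0)W\|^2\le C\Lambda(p_1+r_1\sqrt N).\tag{11}$$

*Refinement.* This step is skipped if $D<r_{\max}^2$. Let $J=\lceil C\Lambda^2\rceil$. Clone the second copy $2LJ$ times and add independent imaginary noise, obtaining circular complex noise of variance $v=4LJ$.

In round $j=0,\dots,J-1$, take $2L$ unused copies. Replace their components in the range of $\hat P_j$ by fresh noise of variance $v$, and divide by $\sqrt v$. Conditionally on the past, these are valid inputs to Theorem 1 for the signal $(I-\hat P_j)W/\sqrt v$, whose tensor still has rank at most $\boldsymbol r$. Let $\hat P_{j+1}$ project onto the sum of the ranges of $\hat P_j$ and $\hat E$.

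The residuals $e_j=\|(I-\hat P_j)W\|^2$ are non-increasing, and $e_{j+1}\le e_j-\|\hat E(I-\hat P_j)W\|^2$. With $\theta=(2v\kappa/\varepsilon)(p+R_D)$, Theorem 1 gives
$$\mathbb E\big[e_{j+1}1\{e_{j+1}\ge\theta\}\mid\text{past}\big]\le\Big(1-\frac{\varepsilon}{4\kappa}\Big)e_j1\{e_j\ge\theta\}.$$
Since $\kappa\le C\Lambda$, $\theta\ge1$ and $e_0\le C\Lambda N^2$, Markov's inequality shows that $e_J<\theta\le C\Lambda^4(p+R_D)$ except with probability $\delta/(3K)$.

*Projection.* Carry out these steps in every mode. We obtain subspaces of dimension at most $C\Lambda^2r_k$. By (11) and the bound on $e_J$, each leaves a squared residual of at most $C\Lambda^4\Omega_D$. Project the third copy onto their tensor product.

The squared bias is at most the sum of the $K$ residuals. The squared norm of the projected noise is chi-squared with at most $C\Lambda^{2K}p_0$ degrees of freedom. It is therefore at most $C\Lambda^{2K}p_0$ except with probability $\delta/3$. Undoing the rescaling proves the claim. ∎

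By (2), applying $\mathsf H$ makes the estimate have rank at most $\boldsymbol r$ at the cost of a constant factor. For equal dimensions and ranks and $r^2\le D\le nr$, definition (1) simplifies to
$$\Omega_D\asymp r^K+\frac{r^Kn^{K/2}}{D^{(K-1)/2}}+\frac{(rn)^{K/2}}{D^{K/2-1}}.\tag{12}$$
The minimax order $r^K+nr$ is reached at $D\asymp\min(nr,n^{K/(K-1)})$. When $r\gg n^{1/(K-1)}$, this is far below the exponent $nr$ of exhaustive search.

### 3.3 Random Gaussian Design

Now we observe $y_i=\langle\mathcal X_i,\mathcal W^*\rangle+\epsilon_i$ for $i=1,\dots,M$. The $\mathcal X_i$ are standard Gaussian tensors, $\epsilon_i\sim\mathcal N(0,\sigma^2)$, and all are independent.

**Theorem 3.** *Let $D,b\ge1$ be integers, $0<\delta\le1/2$ and $\Lambda=\log(Nb/\delta)$. Suppose that $M\ge C\Lambda^{2K+1}\Omega_D$. There is a randomized estimator with running time $bMN^{O(D)}\Lambda^{O(1)}$ such that, for every $\mathcal W^*$ of rank at most $\boldsymbol r$, with probability at least $1-\delta$,*
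$$\|\hat{\mathcal W}-\mathcal W^*\|^2\le C\Lambda^{2K+1}\frac{\sigma^2\Omega_D}{M}+3\cdot2^{-b}\big(\|\mathcal W^*\|^2+\sigma^2\big).$$

*Proof.* Split the data into batches $0,1,\dots,H$ of size $\mu=\lfloor M/(H+1)\rfloor$, where $H=\lceil C\Lambda\rceil$. Put $\delta'=\delta/(9bH)$, so that $\log(N/\delta')\le C\Lambda$.

*One update.* Let $\mathcal V$ have rank at most $\boldsymbol r$ and be independent of a given batch. Put $\Delta=\mathcal W^*-\mathcal V$ and $\tau^2=\|\Delta\|^2+\sigma^2$. Let $z\in\mathbb R^\mu$ be the residuals $y_i-\langle\mathcal X_i,\mathcal V\rangle$ in that batch. If $z=0$, then almost surely $\tau=0$ and we keep $\mathcal V$. Otherwise form
$$\mathcal Y=\frac1{\|z\|}\sum_iz_i\mathcal X_i+\mathcal G$$
with a fresh standard Gaussian $\mathcal G$.

Given $z$, the vectorized $\mathcal Y$ has law $\mathcal N(\alpha\Delta,\,2I-\Delta\Delta^\top/\tau^2)$, where $\alpha=\|z\|/\tau^2$. Its variance along $\Delta$ lies in $[1,2]$, so its density is at most $\sqrt2$ times that of $\mathcal N(\alpha\Delta,2I)$. Apply Theorem 2 with ranks $\min(2r_k,n_k)$, level $4D$ and failure probability $\delta'$. Its output $\mathcal T$ satisfies $\|\mathcal T-\alpha\Delta\|^2\le C\Lambda^{2K}\Omega_D$ except with probability $2\delta'$.

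Put $\hat\Delta=\|z\|\mathcal T/\mu$. Then
$$\hat\Delta-\Delta=\frac{\|z\|}{\mu}(\mathcal T-\alpha\Delta)+\Big(\frac{\|z\|^2}{\mu\tau^2}-1\Big)\Delta.$$
As $\|z\|^2/\tau^2\sim\chi^2_\mu$, the last coefficient has absolute value at most $C\sqrt{\Lambda/\mu}\le1$ except with probability $\delta'$. By (2), the update $\mathcal V^+=\mathsf H(\mathcal V+\hat\Delta)$ satisfies
$$\|\mathcal V^+-\mathcal W^*\|^2\le\eta\big(\|\mathcal V-\mathcal W^*\|^2+\sigma^2\big),\qquad\eta=C\Lambda^{2K}\Omega_D/\mu\le\tfrac14.$$

A *sweep* performs this update with batches $1,\dots,H$ in turn. If its starting point $\mathcal V$ is independent of these batches, then except with probability $\delta/(3b)$ it ends with squared error at most
$$4^{-H}\|\mathcal V-\mathcal W^*\|^2+2\eta\sigma^2.\tag{13}$$

*Reusing the batches.* We remove the dependence between sweeps by randomly shifted rounding, a device of Saks and Zhou [21]. Let $h_0^2$ be twice the mean of $y_i^2$ over batch 0. Except with probability $\delta/3$, it lies between $\|\mathcal W^*\|^2+\sigma^2$ and three times that value. Condition on such a batch, and return zero if $h_0=0$. Define
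$$h_{j+1}^2=h_j^2/2+2\eta\sigma^2.$$
Let $\mathsf R_j$ round every entry to a grid of mesh $3b\sqrt Nh_j/\delta$ with a fresh uniform shift. Set $\mathcal V_0=0$, and let $\mathcal V_{j+1}$ be the result of a sweep from $\mathsf H(\mathsf R_j\mathcal V_j)$. The output is $\mathcal V_b$.

For the analysis, consider the sweep from $\mathsf H(\mathsf R_j\mathcal W^*)$ with the same internal randomness. This starting point is independent of batches $1,\dots,H$, and by (2) it lies within $CbNh_j/\delta$ of $\mathcal W^*$. By (13) and the choice of $H$, this ideal sweep ends within $h_{j+1}$ of $\mathcal W^*$ except with probability $\delta/(3b)$.

The $j$th shift is independent of $\mathcal V_j$. Two numbers are rounded differently with probability at most their distance divided by the mesh. So the event that $\|\mathcal V_j-\mathcal W^*\|\le h_j$ and yet $\mathsf R_j\mathcal V_j\ne\mathsf R_j\mathcal W^*$ has probability at most $\delta/(3b)$.

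Outside these $2b$ events, induction shows that the actual and ideal sweeps coincide and that $\|\mathcal V_j-\mathcal W^*\|\le h_j$ for all $j\le b$. The claim follows from $h_b^2\le2^{-b}h_0^2+4\eta\sigma^2$. ∎

As in [22], the sample size depends on neither $\sigma$ nor the condition number. The parameter $b$ is a number of bits of precision, and taking $b=N$ changes the sample size only by a constant factor.

## 4 Tightness of the scaling

In this section we compare (12) with a lower bound. Let $n_k=n$ and $r_k=r$. For a tensor $\mathcal W$ of unit norm, a *data set of size $M$* is either

* (i) the tensor $\sqrt M\,\mathcal W+\mathcal G$, or
* (ii) $M$ noiseless pairs $(\mathcal X_i,\langle\mathcal X_i,\mathcal W\rangle)$.

A *null* data set has the same shape and independent standard normal entries.

A single data set may reveal the presence of a signal that cannot be estimated, for example through its norm. Following the approach of Li [16] (see also [6]), we hide it among null ones. Under $\mathbb Q$, we observe $\lceil e^t\rceil$ independent null data sets. Under $\mathbb P$, a uniformly chosen one is replaced by a data set whose $\mathcal W$ is drawn from a prior. Let $\mathrm{Adv}_D$ be the supremum of $(\mathbb E_{\mathbb P}f)^2/\mathbb E_{\mathbb Q}f^2$ over nonzero polynomials $f$ of degree at most $D$.

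**Theorem 4.** *There is a prior on unit-norm tensors of rank at most $(r,\dots,r)$ with the following property. Let $r^2\le D\le nr$ and $t\ge1$, and let $M$ be even with*
$$Ct\le M\le\frac{c\,t\,R_D}{D\log^K(2r)}.$$
*Then, in either model:*

1. *$\mathrm{Adv}_D\le1+e^{-t/2}$.*
2. *Suppose that an estimator achieves $\|\hat{\mathcal W}-\mathcal W\|\le1/2$ with probability at least $1-\delta$ from a data set of size $M/2$. Then $\lceil e^t\rceil$ calls to it distinguish $\mathbb P$ from $\mathbb Q$ with total error at most $\delta+e^{-t}$.*

*Proof. The prior.* Let $\mathcal C$ be a standard Gaussian $r\times\cdots\times r$ tensor, and write $\times_k$ for the mode-$k$ product. For $\boldsymbol s\in\{1,\dots,r\}^K$ put $S=\prod_ks_k$. Let $\Phi(\boldsymbol s)$ be the supremum of $\|\mathcal C\times_1B_1\cdots\times_KB_K\|$ over $s_k\times r$ matrices with $\|B_k\|_{\rm op}\le1$.

By telescoping, $\Phi(\boldsymbol s)$ is at most twice the maximum over $1/(2K)$-nets, whose product has at most $(1+4K)^{r\sum s_k}$ points. Gaussian concentration gives $\Phi(\boldsymbol s)^2\le C(S+r\sum_ks_k)$ except with probability $8^{-\sum s_k}$. These probabilities sum to less than $1/4$.

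If $s_k>\sqrt S$ for some $k$, we can replace $s_k$ by $S/s_k$ without changing $\Phi$. Indeed, after the other products are taken, the mode-$k$ rank is at most $S/s_k$. All entries of the new tuple are at most $\sqrt S$. Thus, with probability at least $1/2$,
$$\|\mathcal C\|^2\ge cr^K\qquad\text{and}\qquad\Phi(\boldsymbol s)^2\le C(S+r\sqrt S)\quad\text{for all }\boldsymbol s.\tag{14}$$
Condition $\mathcal C$ on (14). Draw independent Haar $n\times r$ orthonormal frames $U_k$, and put $\mathcal W=\mathcal C\times_1U_1\cdots\times_KU_K/\|\mathcal C\|$.

*The overlap.* Let $\mathcal W'$ be an independent draw. Put $A_k=U_k'^\top U_k$ and $\alpha=\prod_k\|A_k\|$. Split $A_k=\sum_sA_{k,s}$ over dyadic $s\le r$, where $A_{k,s}$ keeps the singular values with indices $s,\dots,2s-1$. Then $A_{k,s}$ has rank at most $s$ and spectral norm at most $\|A_k\|/\sqrt s$.

Consider one of the at most $(1+\log_2r)^K$ tensors $\mathcal Z=\mathcal C\times_1A_{1,s_1}\cdots\times_KA_{K,s_K}$. Using (14) for both cores gives
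$$|\langle\mathcal C',\mathcal Z\rangle|\le C\alpha(\sqrt S+r).$$
If $S>r^2$, then also $\|\mathcal Z\|\le C\alpha$. The density of $\mathcal C'$ is at most twice the Gaussian density, so in this case the $L^D$ norm of $\langle\mathcal C',\mathcal Z\rangle$, given the frames, is at most $C\alpha\sqrt D$. Since $r^2\le D$ and $S\le r^K$, this norm is at most $C\alpha\min(\sqrt D,r^{K/2})$ for every $\boldsymbol s$.

The function $\|A_k\|$ is 1-Lipschitz in $U_k$ and has mean square $r^2/n$. Such functions of a Haar frame are sub-Gaussian with variance proxy $C/n$ [18, Chapter 5]; for $r=n$ this one is constant. Its $L^D$ norm is therefore at most $C\sqrt{D/n}$. Using $D\le nr$ and the upper bound on $M$,
$$\rho:=\big(\mathbb E|\langle\mathcal W,\mathcal W'\rangle|^D\big)^{1/D}\le C\log^K(2r)\,\frac{\min(\sqrt D,r^{K/2})}{r^K}\Big(\frac Dn\Big)^{K/2}\le\frac{CD\log^K(2r)}{R_D}\le\frac t{4M}.$$

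*Part 1.* The advantage equals $\sum_h(\mathbb E_{\mathbb P}h)^2$, summed over the orthonormal Hermite polynomials of degree at most $D$. For a single data set in model (i), this sum is [13]
$$\sum_{j\le D}\frac{M^j}{j!}\mathbb E\langle\mathcal W,\mathcal W'\rangle^j\le e^{M\rho}.$$
In model (ii) we use, as in [17], the expansion $h_j(\langle\mathcal X,\mathcal W\rangle)=\sum_{|\boldsymbol i|=j}\sqrt{j!/\boldsymbol i!}\,\mathcal W^{\boldsymbol i}h_{\boldsymbol i}(\mathcal X)$. The sum becomes
$$\sum_{j\le D/2}\binom{M+j-1}{j}\mathbb E\langle\mathcal W,\mathcal W'\rangle^j\le(1-\rho)^{-M}.$$
Since $\rho\le t/(4M)\le1/2$, both sums are at most $e^{t/2}$.

With $\lceil e^t\rceil$ data sets, a Hermite polynomial that involves two or more of them has mean zero. One that involves exactly one has its mean divided by $\lceil e^t\rceil$. Hence $\mathrm{Adv}_D\le1+e^{t/2}/\lceil e^t\rceil$.

*Part 2.* Split every data set into two independent ones of size $M/2$, using cloning in model (i). Run the estimator on the first half and normalize its output to a unit tensor $\mathcal U$, chosen arbitrarily if the output is zero. On the second half compute $\sqrt{2/M}\langle\mathcal U,\mathcal Y\rangle$ in model (i), or $(2/M)\sum_iy_i\langle\mathcal U,\mathcal X_i\rangle$ in model (ii).

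This statistic has mean zero for null data. After a successful estimate its conditional mean is $\langle\mathcal U,\mathcal W\rangle\ge\sqrt3/2$. By Bernstein's inequality, it deviates from its mean by more than $1/4$ with probability at most $2e^{-cM}$. Declare $\mathbb P$ if some statistic exceeds $1/2$. A union bound and $M\ge Ct$ finish the proof. ∎

To interpret the theorem, fix $\zeta>0$ and an integer $t\ge\max(r^2,\log N)$, and take $D=\lceil tn^\zeta\rceil\le nr$. Definition (1) gives $tR_D/D\ge(t/D)^{(K+1)/2}R_t$. Suppose that some estimator ran in time $e^t$ with rate $R_tn^{-K\zeta}$. For large $n$, it would solve the testing problem in time polynomial in the input size. Yet polynomials whose degree far exceeds the logarithm of that size have advantage $1+o(1)$.

The low-degree heuristic [13] predicts that this cannot happen. Together with the information-theoretic bound $r^K+nr$, it predicts that the table in Section 1 is optimal up to factors $n^{o(1)}$. The heuristic is unproved and has counterexamples in other settings [3], so Theorem 4 is evidence of optimality and not a lower bound against all algorithms.

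## 5 Conclusion

We have replaced the rate $rn^{K-1}$ of [22] by the family of rates $\Omega_D$, under the same observation models and rank assumption. As the running time grows, these rates descend from the spectral rate to the minimax rate. The descent is governed by $R_D$, in which the core and the $K$ factors enter symmetrically.

Several questions remain. We have not optimized the logarithmic factors, and at rank one the results of [12, 15] are sharper in this respect. Theorem 3 holds for each fixed tensor and gives arbitrary precision rather than exact recovery, so a guarantee that is uniform over all tensors would be stronger. It is also open whether a convex regularizer computable in time $N^{O(D)}$ attains $\Omega_D$, and whether the rank filter extends to tensor completion.
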